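# The Number of Roundings Needed to Pack and Cover with Integral Feasible Flows

Claude

*Autonomous unpublished manuscript*

Key words: Network flows, covering and packing, integer rounding, lower bounds

## Abstract

We count the roundings (uses of $\lfloor\cdot\rfloor$) needed to pack integral feasible flows in a capacitated supply-demand network, when the other operations are $+,-,\times,\div$ and comparison, all at unit cost. Let $d$ be the largest cyclomatic number of an acyclic subgraph of the underlying digraph. For every loopless digraph with an arc, exactly $d+1$ roundings are necessary and sufficient to find an optimum packing or covering in time independent of the numerical data. If the optimum value $k$ is supplied, the number is $d$. On a fixed digraph, with $k$ supplied, $f<d$ roundings and time sublogarithmic in the data, the best worst-case shortfall of a packing is $k^{\theta\pm o(1)}$. Here $\theta=1$ for $f\le d/2$ and $\theta=(d-f)/f$ otherwise. Both results extend to each fixed nonzero totally unimodular matrix.

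## 1. Introduction

Let $(V,E)$ be a digraph with $m\ge1$ arcs and no loops or isolated vertices. For $x\in\mathbb R^E$, let $\partial x$ be the vector of net outflows. An integral supply vector $a\neq0$ and an integral capacity vector $c\ge0$ define a network $G=(V,E,a,c)$, whose feasible flows are the solutions of
$$\partial x=a,\qquad 0\le x\le c.$$
We write $kG$ for $(V,E,ka,kc)$. Let $A$ have the integral feasible flows of $G$ as its rows. An integral vector $w\ge0$ then gives two problems:

$$P(A,w):\quad \max\{\mathbf 1\cdot y:\ yA\le w,\ y\ge0\text{ integral}\},$$
$$C(A,w):\quad \min\{\mathbf 1\cdot y:\ yA\ge w,\ y\ge0\text{ integral}\}.$$

We assume that $C(A,w)$ is feasible whenever we discuss it. A solution is presented as a list, of any length, of pairs $(n,z)$, where $z$ is a row of $A$ and $n\ge1$ is its multiplicity.

By a theorem of Fulkerson and Weinberger [6], the optimum value $k^*$ of $P(A,w)$ is obtained by rounding the linear programming value. Weinberger [14] asked whether an optimum solution can also be found efficiently. Bixby, Marcotte and Trotter [3] showed that it can. Given an integral flow in $k^*G$, their Algorithm DECOMP splits it into $k^*$ flows in a number of operations polynomial in the size of the digraph. Each iteration computes the largest integral multiple of one flow that fits under another, and so performs a rounding. The later method of Gijswijt and Regts [7] uses fewer distinct flows, and rounds once on each arc. We determine how many of these roundings can be avoided.

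An *operation* is an addition, subtraction, multiplication, exact division, comparison or rounding of real numbers. Real constants are allowed. Let $W\ge4$ bound the absolute values in $a,c,w$. Logarithms are binary. An arc set $F$ is *acyclic* if it contains no directed cycle, and its *cyclomatic number* is the number of its arcs outside a spanning forest of $(V,F)$. Put
$$d=\text{the largest cyclomatic number of an acyclic set }F\subseteq E.$$
For a connected acyclic digraph, $d=m-|V|+1$.

In Section 2 we show that $d+1$ roundings permit exact solution in a number of operations polynomial in $m$. Each rounding withheld costs $\Theta(\log W)$ operations in the worst case, up to an additive polynomial in $m$. In Section 3 the digraph is fixed and $k^*$ is supplied, and we determine the trade-off among roundings, operations and the value of the packing found, up to constant factors and an additive $O(\log\log W)$ operations. For example, take four parallel arcs and allow $o(\log W)$ operations. Three roundings give an optimum packing, two lose about $\sqrt{k^*}$ flows in the worst case, and one loses $(k^*)^{1-o(1)}$. Section 4 treats totally unimodular systems and polymatroids. All bounds concern unit-cost operations, not bit complexity.

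It is classical that a single rounding cannot be simulated in $o(\log W)$ other operations (Stockmeyer [12]). Mansour, Schieber and Tiwari [9] give lower bounds for other problems when rounding is unrestricted. We know of no earlier result showing that $P(A,w)$ needs more than one rounding.

## 2. Exact solution of $P(A,w)$, $C(A,w)$

We start with the algorithm. Let $r^*$ be the largest real $r$ for which
$$\partial x=ra,\qquad 0\le x\le\min(w,rc)$$
is solvable. The solvable values $r\ge0$ form the interval $[0,r^*]$, and $k^*=\lfloor r^*\rfloor$.

Megiddo's method [10] finds $r^*$ without rounding. Take a maximum flow algorithm that only adds, subtracts and compares [5], and run it with $r$ standing for a number slightly larger than $r^*$. Every quantity is affine in $r$, so each comparison is settled by at most one numerical run, at the point where its two sides agree. The symbolic run reports infeasibility throughout an open interval whose left end is $0$ or a value found feasible. That end is $r^*$.

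One rounding now gives $k=k^*$, which we may assume positive. One flow computation gives an integral feasible flow $x\le w$ in $kG$. After cancelling directed cycles, the support $F$ of $x$ is acyclic.

The next procedure finishes the work once $x/k$ is known approximately. Its restriction to a unit box is the device used in [7].

**Algorithm SPLIT:**

*Input:* An integral feasible flow $x$ in $kG$, and an integral vector $z^0$ with $|x_e/k-z^0_e|\le m$ for all $e$.

*Output:* At most $m+1$ pairs $(n,z)$ with $\sum n=k$ and $\sum nz=x$, each $z$ a row of $A$ satisfying $\lfloor x/k\rfloor\le z\le\lceil x/k\rceil$.

- Step 0: Find $q=\lfloor x/k\rfloor$ by trying the integers within $m$ of each $z^0_e$. Set $\bar x\leftarrow x-kq$ and $\ell\leftarrow k$.
- Step 1: Find a $0,1$ vector $\zeta$ with $\partial\zeta=a-\partial q$, such that $\zeta_e=0$ if $\bar x_e=0$ and $\zeta_e=1$ if $\bar x_e=\ell$.
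- Step 2: Let $n$ be the least of $\ell$, the numbers $\bar x_e$ with $\zeta_e=1$, and the numbers $\ell-\bar x_e$ with $\zeta_e=0$. Output $(n,q+\zeta)$.
- Step 3: Set $\bar x\leftarrow\bar x-n\zeta$ and $\ell\leftarrow\ell-n$. If $\ell>0$, go to Step 1. □

The relations $0\le\bar x_e\le\ell$ and $\partial\bar x=\ell(a-\partial q)$ hold throughout. Hence $\bar x/\ell$ is a fractional solution of the flow problem in Step 1, and an integral solution exists. An arc with $\bar x_e\in\{0,\ell\}$ keeps this property, and every iteration but the last produces a new such arc. Thus SPLIT is correct, takes polynomially many operations in $m$, and never rounds.

To obtain $z^0$, choose a spanning forest of $(V,F)$. Call the other arcs $e_1,e_2,\dots$ of $F$ *chords*. There are at most $d$ of them. Let $C_i$ be the $0,\pm1$ circulation on the fundamental cycle of $e_i$, with value $1$ on $e_i$. Put $z^0_e=\lfloor x_e/k\rfloor$ on the chords and $z^0_e=0$ outside $F$. Complete $z^0$ on the forest, by additions and subtractions, so that $\partial z^0=a$. Then $x/k-z^0$ is a combination of the $C_i$ with coefficients in $[0,1)$, and SPLIT applies.

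We have used at most $d+1$ roundings, or $d$ if $k^*$ was supplied. Any of them may be replaced by binary long division, at a cost of $O(\log(mW))$ operations.

Covering is similar. For $w\ne0$, the optimum value is $k=\lceil r_*\rceil$, where $r_*$ is the least $r>0$ for which $\partial x=ra$, $w\le x\le rc$ is solvable. Find an integral solution $x$ for $r=k$, and increase it along directed cycles until $F=\{e:x_e<kc_e\}$ is acyclic. Then proceed as before, with $z^0_e=c_e$ outside $F$.

We turn to the lower bound. Optimum solutions are far from unique, so it would not suffice to show that particular quotients are hard to compute. Instead we construct instances whose parameters take $U^2$ values each, while every number in every solution is $O(U)$. The solutions must then occupy twice as many dimensions as the parameters, and only a rounding can add a dimension.

Fix a nonempty acyclic set $F$ with $d$ chords and cycles $C_1,\dots,C_d$. Let $h$ equal $d+1$ on $F$ and $0$ elsewhere, and put $\mu=(d+1)m$. We shall use the following fact:

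$$\text{if } x\ge0 \text{ is supported on } F \text{ and } \partial x=\lambda\,\partial h,\text{ then }\lambda\ge0\text{ and all }x_e\le\lambda\mu. \tag{1}$$

Indeed, if $\lambda<0$, then $x-\lambda h$ is a positive circulation on $F$, which is impossible. For $\lambda\ge0$, the vector $x$ decomposes into paths of total weight at most $\lambda h(E)\le\lambda\mu$.

For a positive integer $U$, let $a=U\partial h$, and let $c$ equal $\mu U$ on $F$ and $0$ elsewhere. Consider the vectors
$$w=\sigma h+\sum_{i=1}^d\xi_iC_i,\qquad U^2\le\sigma<2U^2,\quad 0\le\xi_i<U^2, \tag{2}$$
with $\sigma,\xi_i$ integral. They are nonnegative. They are distinct, because $\partial h\ne0$ makes $h,C_1,\dots,C_d$ linearly independent. All the data are at most $3\mu U^2$.

When the optimum value is to be supplied, we fix $\sigma=U^2$. In either case let $p$ be the number of free parameters, so that $p=d+1$ or $p=d$ and there are $U^{2p}$ instances.

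By (1), the vector $(kU/\sigma)w$ is feasible in $kG$ for every $k\ge1$. Applying (1) also to $w-yA$ or $yA-w$, we see that the optimum packing value is $\lfloor\sigma/U\rfloor$ and the optimum covering value is $\lceil\sigma/U\rceil$. In particular a supplied value is the constant $U$. For an optimum $y$, (1) gives $|w_e-(yA)_e|\le\mu U$. So all multiplicities, flow entries and slacks of an optimum solution lie in $\{0,\dots,B-1\}$, where
$$B=3\mu U.$$

We use the degree method of Strassen [13], introducing one equation per operation as in Ben-Or [2]. A *variety* is the set of common complex zeros of some polynomials. Its degree is the sum of the degrees of its irreducible components. We need three facts from Heintz [8].

(a) $\deg(X\cap Y)\le\deg X\cdot\deg Y$.

(b) The closure of the image of $X$ under an affine map has dimension and degree no greater than those of $X$.

(c) A proper subvariety of $\mathbb C^n$ of degree $\Delta$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.

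These give a standard counting bound. Suppose $X$ has dimension at most $j$ and degree at most $\Delta$, and each coordinate takes at most $B$ values on a set $\Sigma\subseteq X$. Then
$$|\Sigma|\le\Delta B^j. \tag{3}$$
To see this, assume $X$ irreducible and not a point, and choose a coordinate that is not constant on $X$. Fixing it at each of its values on $\Sigma$ gives at most $B$ varieties of smaller dimension, each of degree at most $\Delta$ by (a). Induction proves (3).

Now suppose an algorithm solves the instances (2) with at most $t$ operations, at most $f$ of them roundings. A *path* is a sequence of comparison outcomes that occurs as a complete run on some instance. It determines the operations performed and the positions of the output numbers. If path $\pi$ has $t_\pi$ arithmetic operations, it has at most $t-t_\pi$ comparisons. Kraft's inequality for binary trees therefore gives
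$$\sum_\pi2^{t_\pi}\le2^t. \tag{4}$$

Fix $\pi$. Introduce a variable for each parameter, each result of a rounding and each result of an arithmetic operation. Every arithmetic operation gives an equation of degree at most two, with $v=v'/v''$ written as $vv''=v'$. We impose no equation for a rounding.

The solutions in which all divisors are nonzero form the graph of a rational map on a nonempty Zariski-open subset of $\mathbb C^{p+f'}$, where $f'\le f$. This graph is irreducible and open in the solution set, so its closure $X_\pi$ is a component of that set. By (a),
$$\dim X_\pi\le p+f,\qquad\deg X_\pi\le2^{t_\pi}. \tag{5}$$
Every run along $\pi$ gives a point of $X_\pi$.

Choose $p$ arcs on which the values of $w$ determine the parameters. Adjoin the slacks on these arcs as new variables, using $p$ quadratic equations, and project onto the output numbers and these slacks. The closure of the image has dimension at most $p+f$ and degree at most $2^{t_\pi+p}$. The output and the slacks determine the instance. By (3), at most $2^{t_\pi+p}B^{p+f}$ instances follow $\pi$. Summing with (4), we obtain
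$$U^{2p}\le2^{t+p}B^{p+f},$$
that is,
$$t\ge(p-f)\log U-p-(p+f)\log(3\mu).$$
Take $U=\lfloor\sqrt{W/(3\mu)}\rfloor$; if this is zero, the lower bound below is trivial. We have proved the following.

**Theorem 1:** *Let $p=d+1$, or $p=d$ if the optimum value is supplied, and let $0\le f\le p$. Each of $P(A,w)$ and $C(A,w)$ can be solved with at most $f$ roundings and*
$$\mathrm{poly}(m)+O((p-f)\log W)$$
*operations. On every digraph as in Section 1, an algorithm that solves all instances with data bounded by $W$, using at most $f$ roundings, takes at least*
$$\tfrac12(p-f)\log W-O(p\log(2m))$$
*operations on some such instance. The implied constants are absolute.* □

The proof of the lower bound used no property of the floor function or of comparisons. It remains valid if each rounding is replaced by an arbitrary real function of the input, and each comparison by an arbitrary yes-or-no question. In particular, unlimited halving of integers, as in scaling algorithms, saves at most a constant factor, since a halving is a parity test followed by two arithmetic operations.

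## 3. Approximate solution of $P(A,w)$

In this section the digraph is fixed, and implied constants may depend on it. The value $k=k^*$ is supplied, and only $f<d$ roundings are allowed. The *loss* of a packing $y$ is $k-\mathbf 1\cdot y$. For an integer $g$ with $2\le g\le k$, put
$$\tau=\max\bigl\{0,\ \min\{\log(k/g),\ (d-f)\log k-f\log g\}\bigr\}.$$

We first show that loss at most $g$ requires $\tau-O(1)$ operations. Use the instances (2) with $U=k$ and $\sigma=k^2$, and suppose an algorithm achieves this loss in $t$ operations. Every output number still lies in $\{0,\dots,B-1\}$. For an output list $o$ representing $y$, define the quadratic map $\varphi$ by
$$\varphi_i(o)=(yA)_{e_i}-(d+1)k^2,\qquad i=1,\dots,d.$$
The slack on $e_i$ is $\xi_i-\varphi_i(o)$, so (1) gives
$$0\le\xi_i-\varphi_i(o)<gB. \tag{6}$$

Fix a path $\pi$ and write $\Delta=2^{t_\pi}$. By (5) and (b), the pairs $(\xi,o)$ arising on $\pi$ lie in a variety $Z$ of dimension at most $d+f$ and degree at most $\Delta$. Call an output $o$ *thin* if the fibre of $Z$ over $o$ has dimension at most $f$, and *thick* otherwise.

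An irreducible subvariety $X\subseteq Z$ of dimension $j$ contains at most $(\deg X)B^jg^f$ pairs with thin output. This follows by induction on $j$. If some output coordinate is not constant on $X$, slice on it as in the proof of (3). Otherwise $X$ lies in one fibre, and if that output is thin, then $j\le f$. By (6) and (3), $X$ then contains at most $(\deg X)(gB)^j\le(\deg X)B^jg^f$ pairs. Hence the number of instances on $\pi$ with thin output is
$$O(\Delta k^{d+f}g^f). \tag{7}$$

For the thick outputs, intersect $Z$ with a generic affine subspace of codimension $f+1$. The intersection $Z'$ has dimension at most $d-1$ and degree at most $\Delta$. It meets each of the finitely many thick fibres that occur, since these have dimension at least $f+1$. Adjoin the $d$ equations defining $\varphi$ and project. By (a)–(c), all points $\varphi(o)$ with $o$ thick are zeros of one nonzero polynomial $Q$ of degree at most $2^d\Delta$. Taking its real or imaginary part, we may suppose that $Q$ is real.

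These points lie in $[-gB,k^2]^d$. Cover this cube by a grid of closed cells of side $gB$, with $L=O(k/g)$ cells in each direction, translated so that $Q$ vanishes at no grid point. We count the cells containing a zero of $Q$ by a familiar argument (compare [15]).

In such a cell, choose a face of least dimension $j$ containing a zero. Then $j\ge1$, and the relative boundary of the face contains no zero. So its relative interior contains a whole connected component of the zero set of $Q$ in the flat spanned by the face. By Milnor's theorem [11], a real polynomial of degree $\delta\ge1$ in $j$ variables has a zero set with at most $\delta(2\delta-1)^{j-1}$ components. There are $O(L^{d-j})$ grid flats of dimension $j$, and each face belongs to at most $2^d$ cells. The number of cells is therefore
$$O\Bigl(\min\Bigl\{L^d,\ \sum_{j=1}^d\Delta^jL^{d-j}\Bigr\}\Bigr)=O(\Delta L^{d-1}).$$
By (6), each cell accounts for $O((gB)^d)$ instances. Thus the number of instances on $\pi$ with thick output is
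$$O(\Delta gk^{2d-1}). \tag{8}$$

Summing (7) and (8) with (4) gives
$$k^{2d}=O\bigl(2^t(k^{d+f}g^f+gk^{2d-1})\bigr),$$
and hence $t\ge\tau-O(1)$.

The bound disappears when $g^f\ge k^{d-f}$, and this suggests how to attain it. We allow each of $f$ quotients an error of about $g$. The resulting $g^f$ choices are used to make the other $d-f$ divisions come out exactly. We arrange this by combining several integers into one, as in Kronecker substitution, and reading off the carries.

Below, powers of two have nonnegative exponents. The largest power of two not exceeding $v\ge1$ can be found without rounding in $O(\log\log(v+4))$ operations: square repeatedly, then multiply greedily.

Let $K$ and $\beta$ be the largest powers of two not exceeding $k$ and $g$, respectively. Given powers of two $u_1\le\dots\le u_d$, put
$$s_i=\min(K,u_i),\qquad M_i=\max(K,u_i).$$
An *$i$-product* is a product $\alpha\alpha'$ of integers with $|\alpha|\le s_i$ and $|\alpha'|\le5dM_i$.

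**Algorithm CARRY:**

*Input:* The numbers above, and integers $\xi_1,\dots,\xi_d$ with $|\xi_i|\le ku_i$.

*Output:* Integers $\xi'_i$ with $|\xi'_i-\xi_i|\le\beta u_i$, each written as a sum of at most $d+2$ $i$-products.

- Step 1: If $f\ge1$ and $k^{d-f}/\beta^f\le k/\beta$, go to Step 2. Otherwise, for each $i$, find by long division the largest multiple $\omega_i$ of $\beta M_i/K$ not exceeding $\xi_i/s_i$. Output $\xi'_i=s_i\omega_i$ and stop.
- Step 2: Put $S_f=1$ and $S_i=S_{i-1}s_i$ for $i>f$. Put $\eta_j=\xi_j/s_j$ for $j\le f$, and $\eta_{f+1}=0$. Set
$$R\leftarrow\sum_{i>f}S_{i-1}\xi_i-\sum_{j\le f}\beta^{j-1}\eta_j,\qquad v\leftarrow\lfloor R/S_d\rfloor,\qquad R\leftarrow R-S_dv.$$
- Step 3: For $j=f+1,f,\dots,2$, set
$$\omega_j\leftarrow\lfloor\eta_j+R/\beta^{j-1}\rfloor,\qquad R\leftarrow R-\beta^{j-1}(\omega_j-\eta_j),$$
using long division when $j=f+1$. Then set $\omega_1\leftarrow\eta_1+R$.
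- Step 4: For $i\le f$, output $\xi'_i=s_i\omega_i$. For $i>f$, output $\xi'_i=\xi_i$ in the form (10) below. □

Observe that $s_iM_i=Ku_i$, so $|\xi_i/s_i|\le2M_i$. If the algorithm stops in Step 1, the error is at most $s_i\beta M_i/K=\beta u_i$, and $|\omega_i|\le3M_i$. This case takes $O(1+\log(k/\beta))$ operations and no rounding.

Otherwise Steps 2 and 3 yield the identity
$$\sum_{i>f}S_{i-1}\xi_i=S_dv+\sum_{j=1}^{f+1}\beta^{j-1}\omega_j. \tag{9}$$
It shows that $\omega_1$ is an integer, although it was not rounded. The roundings are those for $v,\omega_f,\dots,\omega_2$, which makes $f$ in all.

When $\omega_j$ is chosen for $j\le f$, we have $0\le R<\beta^j$. Thus $|\omega_j-\eta_j|\le\beta$ and $|\omega_j|\le3M_j$, so the output for $i\le f$ is as required. Also
$$0\le\omega_{f+1}<S_d/\beta^f\le k^{d-f}/\beta^f\le k/\beta\le K.$$
This bounds the length of the long division.

For $f\le i\le d$, let $J_i=\{j:1\le j\le f+1,\ \beta^{j-1}<S_i\}$, and define the carry
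$$v_i=\frac1{S_i}\Bigl(\sum_{f<l\le i}S_{l-1}\xi_l-\sum_{j\in J_i}\beta^{j-1}\omega_j\Bigr).$$
Then $v_f=0$. Since $\beta$ and all $S_l$ are powers of two, every term of (9) omitted from the parentheses is divisible by $S_i$. So $v_i$ is an integer, obtained by exact division. Comparing consecutive carries gives
$$\xi_i=s_iv_i-v_{i-1}+\sum_{j\in J_i\setminus J_{i-1}}\frac{\beta^{j-1}}{S_{i-1}}\,\omega_j. \tag{10}$$

The coefficients in the last sum are distinct powers of two below $s_i$, so their total is less than $s_i$. Every $|\omega_j|$ is at most $3M_i$, because the $M_i$ are nondecreasing. Hence $|v_i|\le|v_{i-1}|+5M_i$, and by induction $|v_i|\le5dM_i$. Thus (10) consists of at most $f+3\le d+2$ $i$-products. In both cases CARRY is correct and takes $O(1+\tau)$ operations.

We now apply it to flows. As in Section 2, find an integral feasible flow $x\le w$ in $kG$ with acyclic support $F$. Let
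$$\rho_e=\min(x_e,\ kc_e-x_e),\qquad\Lambda=17d^3.$$
Choose a spanning forest of $(V,F)$ of maximum $\rho$-weight. Then $\rho_e\ge\rho_{e_i}$ for every arc $e$ of $C_i$.

Call the index $i$ *wide* if $\rho_{e_i}\ge\Lambda k$. For wide $i$, let $u_i$ be the largest power of two not exceeding $\rho_{e_i}/(\Lambda k)$. For the other chords let $u_i=1$. Thus
$$1\le u_i\le\rho_e/(\Lambda k)\qquad\text{if $i$ is wide and $e$ lies on $C_i$.} \tag{11}$$

For every chord, one of the integers $ju_i$ or $c_{e_i}-ju_i$, with $0\le j\le2\Lambda$, is within $u_i$ of $x_{e_i}/k$. Take it as $z^0_{e_i}$, and complete $z^0$ as in Section 2. Then
$$x=kz^0+\sum_i\xi_iC_i,$$
with $\xi_i$ integral and $|\xi_i|\le ku_i$. Put $x'=x-\sum_{i\text{ wide}}\xi_iC_i$. By (11), $|x'_e-x_e|\le d\rho_e/\Lambda$, so $x'$ is feasible in $kG$. Moreover $x'/k$ is within $d$ of $z^0$ on each arc. Apply SPLIT to $x'$.

Next apply CARRY to the wide indices, sorted by $u_i$. If there are fewer than $d$, add dummy entries with $u=1$ and $\xi=0$, and ignore their outputs.

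For integers $\zeta$ and $0\le n\le k$, we can add $n\zeta C_i$ to the sum of our $k$ flows by adding $\zeta C_i$ to the first $n$ of them. Such a move splits at most one pair of the list. An $i$-product $\alpha\alpha'$ is realized by these moves as follows.

- If $u_i\ge K$, use one move with $n=|\alpha|$ and $\zeta=\pm\alpha'$.
- If $u_i<K$, divide $|\alpha'|$ into at most $5d$ integral parts $n\le k$, and use $\zeta=\pm\alpha$ for each.

In either case the values $|\zeta|$ total at most $5du_i$. In this way add $\xi'_iC_i$ for every wide $i$. The list still has $O(1)$ pairs.

The moves preserve the supplies and affect only arcs on wide cycles. On such an arc, by (11), each resulting flow differs from $x_e/k$ by at most
$$\bigl(d+1+5d^2(d+2)\bigr)\frac{\rho_e}{\Lambda k}\le\frac{\rho_e}{k}.$$
The three terms come from replacing $x$ by $x'$, from SPLIT, and from the moves. Hence all $k$ flows are feasible in $G$. Their sum is
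$$x+\sum_{i\text{ wide}}(\xi'_i-\xi_i)C_i\le(1+\beta/k)\,x,$$
again by (11).

Finally, reduce each multiplicity $n$ by the least power of two that is at least $n\beta/k$, and discard the pair if the result is not positive. Each multiplicity falls to at most $(1-\beta/k)n$, so the new sum is at most $x\le w$. Each pair loses at most $1+2n\beta/k$ copies, so the loss is $2\beta+O(1)=O(g)$. Outside CARRY there is no rounding, and only $O(1)$ powers of two have to be found. This establishes the following.

**Theorem 2:** *Fix the digraph and $0\le f<d$. Suppose the optimum value $k$ of $P(A,w)$ and an integer $g$ with $2\le g\le k$ are supplied. A packing of loss $O(g)$ can be found with at most $f$ roundings and $O(\tau+\log\log W)$ operations. Any algorithm that uses at most $f$ roundings and guarantees loss at most $g$ takes at least $\tau-O(1)$ operations on some instance with optimum value $k$ and data $O(k^2)$.* □

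Put $\theta=1$ for $f\le d/2$, and $\theta=(d-f)/f$ otherwise. For $g=k^{\theta-\varepsilon}$ with $0<\varepsilon<\theta$, we have $\tau\ge\varepsilon\log k$. For $g\ge k^\theta$ we have $\tau=0$, and such a $g$ of order $k^\theta$ can be found by repeated squaring.

**Corollary:** *Fix the digraph and $f<d$, and let $k=k^*$ be supplied. With $f$ roundings, loss $O(k^\theta)$ is attainable in $O(\log\log W)$ operations. Every algorithm with $f$ roundings and $o(\log W)$ operations has worst-case loss at least $k^{\theta-o(1)}$.* □

Thus the first half of the roundings do nothing for the exponent, and the second half reduce it from one to zero. If $k^*$ is not supplied, one further rounding computes it. We have not determined the best exponent in that version of the problem.

## 4. Related applications

The packing statements of both theorems also hold for uncapacitated networks, where the rows of $A$ are the minimal integral feasible flows [3, 6]. The capacities in the instances (2) are redundant for packing, by (1). The algorithms produce flows with acyclic support, and such flows are minimal.

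Next let $N$ be a fixed nonzero totally unimodular matrix, and let the rows of $A$ be the integral solutions of $\{Nz=b,\ 0\le z\le c\}$, with $b\neq0$ and $c$ integral. Call a set $F$ of columns acyclic if it supports no nonzero $z\ge0$ with $Nz=0$. Let $d$ be the largest nullity of such a set. Theorems 1 and 2 remain true, with the implied constants and the term $\mathrm{poly}(m)$ now depending on $N$. The proofs need only these changes:

- Replace $\partial$ by $N$ and spanning forests by column bases. Total unimodularity makes the fundamental circuits $0,\pm1$ vectors and the completion of $z^0$ integral.
- In (1), take $\mu=\max\{\|Nh\|_1,(d+1)m\}$. The vectors in question form a polytope, since $F$ is acyclic, and its vertices obey the bound by Cramer's rule.
- Solve the linear programs, and find the circuits to be cancelled, by enumeration. For fixed $N$ this takes a bounded number of operations and no rounding.

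Finally, the procedure of [3] for packing matroid bases, which rests on Cunningham's algorithm [4], rounds only the optimum value. The integer rounding property extends from matroids to integral polymatroids [1], but this economy does not. Take the digraph consisting of $m$ parallel arcs, for which $d=m-1$. In the instances (2), the rows of $A$ are all the nonnegative integral vectors with sum $m^2U$. These are the integral bases of the polymatroid in which every nonempty set has rank $m^2U$. By the proof of Theorem 1, packing the bases of an integral polymatroid on $m$ elements in time independent of the numerical data requires at least $m$ roundings.
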